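# What Is One Good Layer Worth? Sharp Optimization Guarantees for Boosted Multi-scale Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-scale graph neural network (GNN) attaches a predictor to every depth, and boosting trains these predictors in a single pass. The existing guarantee for this procedure assumes that the layers keep supplying useful weak learners during the run. We ask what can be guaranteed if we know only that one of the $T$ layers fits the labels, and we answer the question for the squared loss. With the best fixed learning rate, a perfect layer guarantees the removal of only a $\Theta(T^{-1/2})$ fraction of the loss. With a random learning rate, the fraction becomes $\Theta(1/\log^2T)$, for arbitrary graphs, features, and predictor classes. For linear classes, the exact worst-case value is $(\pi^4/8+o(1))/\log^2T$. It is attained by one log-uniform learning rate drawn without looking at the data. Neither tuning the rate in hindsight nor drawing a random layer-wise schedule improves the leading constant. We also show that every fixed learning rate misses sufficiently deep perfect layers when the features are independent Gaussians on an infinite vertex-transitive graph.

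## 1 Introduction

Multi-scale GNNs [3] are motivated by the fact that the right number of node aggregations is unknown and may vary across a graph. They therefore combine the representations of all depths. AdaGCN [2] and GB-GNN [1] train such models by boosting: the algorithm visits each depth once, fits a weak learner there, and moves on.

Oono and Suzuki [1] bounded the training error in terms of the *edges* of the weak learners, that is, their squared cosines with the negative gradients met during training. Their weak learning condition (w.l.c.) is thus a property of the run. In ordinary boosting, every weak learner is available at every round, so one good learner suffices for progress. In a boosted GNN, a learner is available only once, after the earlier layers have changed the residual. This raises a basic question.

> *If the labels are exactly the output of a predictor at one depth, how much of the loss does boosting remove?*

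The answer can be almost none. Suppose that each layer offers a line in the plane, and that these lines turn in $T$ equal steps from a direction orthogonal to the label vector to the label vector itself. Exact line search keeps the residual orthogonal to the current line. The residual therefore turns along with the lines, and at most a $\pi^2/(4T)$ fraction of the loss disappears. A very small learning rate stops the residual from turning, but then the good layers contribute little. We show that a sequence of layers cannot defeat all learning rates this badly, and we determine how close it can come.

Our contributions are the following.

- For arbitrary predictor classes and approximate weak learners, boosting with a random learning rate achieves an $\Omega(1/\log^2T)$ fraction of the loss reduction of the best single layer. With $m\le\log T$ prescribed trial rates, the optimal fraction is $\Theta(m^{-2}T^{-1/(2m)})$ (Theorems 1 and 3).
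- For linear classes whose best layer has edge $\gamma$, the optimal guarantee is $(\frac{\pi^2}{2}+o(1))\arcsin^2(\sqrt\gamma)/\log^2T$. The value is the same under four different ways of choosing learning rates (Corollary 1).
- The extremal instances occur on connected undirected graphs with bounded features (Proposition 1). Fixed learning rates also fail with independent Gaussian features and unrestricted predictors (Theorem 4).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $H_n=\sum_{i=1}^n1/i$, with $H_0=0$. Logarithms are natural, and $*$ is convolution on $\mathbb R$. The adjacency and degree matrices of a graph are $A$ and $D$. Throughout, $T\ge2$.

## 2 Related Work

**Optimization of Multi-scale GNNs.** The model, the one-pass algorithm, and the w.l.c. that we study come from [1], which builds on [2]. Xu et al. [4] compared a multi-scale linear GNN with its single-depth submodels under end-to-end training. They showed that, under non-degeneracy conditions, gradient dynamics does at least as well as each submodel. We make the corresponding comparison for boosting.

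**Boosting and Cyclic Projection Methods.** Least-squares boosting with shrinkage was developed in [5, 6], and our approximate weak learner follows the weak greedy algorithms of [7]. These methods search the whole class at each round.

With linear classes, one pass over the layers is one sweep of the relaxed Kaczmarz method, or of successive over-relaxation. The closest general estimate we know is due to Oswald [8]; see also [9]. For unit vectors $v_1,\dots,v_T$, it bounds the decrease of the squared residual from below by
$$\frac{\eta(2-\eta)\sum_t\langle y,v_t\rangle^2}{\|I+\eta L\|^2},$$
where $L$ is the strictly lower triangular part of the Gram matrix. In terms of the best edge $\gamma$ alone, this gives order $\gamma/T$, even after optimizing $\eta$. Theorem 1 gives order $\gamma/\log^2T$ and allows nonlinear classes. Polynomial gaps between cyclic and random orders were proved in [10], and single passes through infinite sequences were studied in [11].

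**Slowly Rotating Projections.** That projections onto slowly rotating subspaces lose little norm is classical, and is often called the Zeno effect. It underlies examples in [9, 12, 13] and recent lower bounds for networked information aggregation [14]. In tomography, small relaxation parameters are a known remedy [15]. Our hard instances use this mechanism, with rotation speeds chosen to work against all learning rates simultaneously. The matching guarantee treats a sweep as a Blaschke–Potapov product [16] and uses an identity akin to Bode's gain–phase relation [17].

## 3 Problem Settings

**Models.** Let $X$ be the feature matrix of a graph and $P$ an aggregation matrix. Layer $t\in[T]$ has the representation $X^{(t)}=P^{t-1}X$ and a class $\mathcal B_t$ of transformation functions, such as linear maps, multi-layer perceptrons (MLPs), or trees. Let $\mathcal H$ be the space of real functions on the $M$ training nodes, with $\langle u,v\rangle=\frac1M\sum_iu_iv_i$. Since the step size absorbs scalar factors, the hypothesis space of layer $t$ is
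$$\mathcal F_t=\{c\,b(X^{(t)})|_{\rm train}: c\in\mathbb R,\ b\in\mathcal B_t\}.$$

More generally, an *instance* consists of a real Hilbert space $\mathcal H$, a label vector $y$ with $\|y\|=1$, and nonempty sets $\mathcal F_1,\dots,\mathcal F_T\subset\mathcal H$ closed under real scalar multiplication. This covers any aggregation fixed before boosting, as well as population losses. The instance is *linear* if every $\mathcal F_t$ is a closed subspace. We then write $\Pi_t$ for the orthogonal projection onto $\mathcal F_t$.

**Weak Learning Condition.** Define the seminorm
$$|r|_t=\sup\{\langle r,u\rangle:u\in\mathcal F_t,\ \|u\|\le1\}\le\|r\|.$$
The w.l.c. of [1] for a negative gradient $r$ reads $\|f-\alpha r\|\le\beta\|r\|$, and its edge is $1-\beta^2/\alpha^2$. Measured on the training nodes, the supremum of the edges available at layer $t$ is $|r|_t^2/\|r\|^2$.

**Definition 1.** The *best edge* of an instance is $\gamma=\max_{t\in[T]}|y|_t^2$. We put $\phi=\arcsin\sqrt\gamma$.

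Thus $\gamma$ is the fraction of the squared loss that the best single-scale model removes, and a perfect layer gives $\gamma=1$. It depends only on the data and the model.

**Gradient Boosting.** For the squared loss, the negative gradient is proportional to the residual, and one-pass boosting takes the following form.

> **Algorithm 1.** *Input:* a schedule $\boldsymbol\eta\in[0,2]^T$ and an accuracy $\kappa\in(0,1]$.
>
> Set $r_0=y$. For $t=1,\dots,T$:
> 1. Find a unit vector $u_t\in\mathcal F_t$ with $a_t:=\langle r_{t-1},u_t\rangle\ge\kappa|r_{t-1}|_t$. (Take $u_t=0$ if $\mathcal F_t=\{0\}$.)
> 2. Set $r_t=r_{t-1}-\eta_ta_tu_t$.
>
> *Output:* the predictor $y-r_T$.

The rate $\eta_t=1$ is exact line search, and $[0,2]$ is the range in which the step does not increase the loss. For linear instances we always take $\kappa=1$, so that $r_t=(I-\eta_t\Pi_t)r_{t-1}$. The *gain* of a run is the fraction of the loss it removes:
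$$G(\boldsymbol\eta)=1-\|r_T\|^2=\sum_{t=1}^T\eta_t(2-\eta_t)a_t^2.\tag{1}$$
We write $G(\eta)$ when all $\eta_t$ equal $\eta$.

## 4 Analysis

### 4.1 Optimization Guarantees

Our first result makes no assumption on the instance.

**Theorem 1.** *Let $m\ge1$ and $\nu_j=T^{-(2j-1)/(2m)}$ for $j\in[m]$. For every instance and all admissible choices of weak learners,*
$$\frac1m\sum_{j=1}^mG(\nu_j)\ge\frac{\kappa^2\gamma}{4m^2T^{1/(2m)}}.$$
*In particular, for $m=\lceil\frac14\log T\rceil$, the average gain is at least $\dfrac{\kappa^2\gamma}{2(\log T+4)^2}$.*

The proof compares runs. If two runs with comparable rates both gain little, their residuals stay close to each other, even if both travel far (Lemma 1). A slow run that gains little stays near $y$. A fast run that gains little arrives at the good layer with a residual almost orthogonal to it. A short chain of runs cannot connect these two positions unless some run gains. See Section A.1 for the proof.

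For linear instances, we obtain the sharp constant. Put
$$\ell=\log(2T),\qquad \Lambda=[-\log2,\ \log T],\qquad \eta(x)=\frac1{e^x+1/2}\in(0,1].$$
We call $\eta(x)$, with $x$ uniform on $\Lambda$, the *log-uniform rate*.

**Theorem 2.** *Every linear instance satisfies*
$$\max_{x\in\Lambda}G(\eta(x))\ge\frac{\pi^2}2\frac{\phi^2}{(\ell+9)^2},\qquad \frac1\ell\int_\Lambda G(\eta(x))\,dx\ge\frac{\pi^2}2\frac{\phi^2}{(\ell+13\sqrt\ell)^2}.$$

The proof extends the residual to complex learning rates. The gain then becomes a nonnegative harmonic function that controls how fast the residual moves as $x$ varies. See Section A.2.

### 4.2 Optimality

Both theorems are tight, and layer-wise schedules do not improve them.

**Theorem 3.** *Let $\gamma\in(0,1]$. In each statement below, the instances are linear, have $\mathcal H=\mathbb R^2$, and have best edge $\gamma$.*

*(a) There is an instance such that $G(\eta)\le\dfrac{\pi^2}2\dfrac{\phi^2}{H_T^2}$ for all $\eta\in[0,2]$.*

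*(b) For each $h\in[T]$, there are $T-h+1$ instances on which every schedule $\boldsymbol\eta\in[0,2]^T$ has average gain at most*
$$\frac{T}{T-h+1}\cdot\frac{\pi^2}2\frac{\phi^2}{H_h^2}.$$

*(c) For any $\nu_1,\dots,\nu_m\in(0,1]$, there is an instance with*
$$\max_jG(\nu_j)\le\frac{4\pi^2\gamma}{m^2(T^{1/(4m)}-1)^2}.$$

See Section A.3 for the proof. For $\kappa=1$ and $m\le\log T$, part (c) matches Theorem 1 up to an absolute constant. In particular, the best guarantee of a single prescribed rate in $(0,1]$ is $\Theta(\gamma/\sqrt T)$.

A schedule chosen in hindsight could simply skip every layer but the good one. This is no longer possible when different parts of the graph need different depths. To model that situation, define a *mixture* of finitely many linear instances as their orthogonal direct sum, with label $(\sqrt{w_i}\,y_i)_i$ for a probability vector $w$. The gain on a mixture is the $w$-average of the gains on its components.

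**Corollary 1.** *Let $\mathcal I$ be the family of linear instances with $T$ layers and best edge at least $\gamma$. As $T\to\infty$, uniformly in $\gamma\in(0,1]$, each of the following quantities equals*
$$\Big(\frac{\pi^2}2+o(1)\Big)\frac{\arcsin^2\sqrt\gamma}{\log^2T}.$$

1. *The worst expected gain over $\mathcal I$ of the log-uniform rate.*
2. *The worst gain over $\mathcal I$ of the best constant rate in hindsight.*
3. *The best worst-case expected gain over $\mathcal I$ of a random schedule drawn independently of the instance.*
4. *The worst gain, over mixtures of members of $\mathcal I$, of the best schedule in hindsight.*

For a perfect layer, the value is $(\pi^4/8+o(1))/\log^2T$.

## 5 Application to Multi-scale GNNs

Theorems 1 and 2 apply directly to GNNs. One might hope for better bounds there, since the representations are powers of one matrix applied to one input. The next proposition rules this out.

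**Proposition 1.** *Consider a finite-dimensional linear instance with $\dim\mathcal F_t\le C$ for all $t$, and let $\varepsilon>0$. There exist a connected simple undirected graph, features in $[-2,2]^C$, labels in $\{\pm1\}$, and a training set containing at least a $1-\varepsilon$ fraction of the nodes, with the following property. The GNN with $P=D^{-1}A$ and linear transformation functions has the same best edge as the instance, and the same gain for every schedule.*

See Section A.4 for the proof. Hence Corollary 1 also gives the exact worst case for these GNNs. With exact line search, the edges $\gamma_t$ met during the run satisfy $\prod_t(1-\gamma_t)=1-G$. Their sum, which is assumed to grow polynomially in the monotone test error bound of [1], can therefore tend to zero although one layer is perfect.

**Random Features.** The failure of a fixed rate does not require designed features or restricted predictors. Take an infinite, connected, locally finite, vertex-transitive graph, such as $\mathbb Z^d$ or a regular tree. Let $P=(I+D^{-1}A)/2$, and give the nodes independent $\mathcal N(0,1)$ features. Fix a node $o$, and let $Z_t$ be $(P^{t-1}X)_o$ scaled to unit variance. We use the population loss, which is the same at every node. We allow all transformation functions, so $\mathcal F_t=\{b(Z_t):\mathbb E\,b(Z_t)^2<\infty\}$.

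**Theorem 4.** *Fix $\eta\in(0,1]$ and a function $\varphi$ with mean $0$ and variance $1$ under $\mathcal N(0,1)$, for example $\varphi=\operatorname{sign}$. Let $y=\varphi(Z_n)$. Then $\gamma=1$ for all $T\ge n$, but*
$$\lim_{n\to\infty}\ \sup_{T\ge n}G(\eta)=0.$$

The reason is spectral. Log-convexity of the return probabilities makes the angles between consecutive representations square-summable. See Section A.5 for the proof.

## 6 Practical Considerations

**Choice of Learning Rates.** Corollary 1 supports searching for one learning rate on a logarithmic scale between $1/T$ and $1$. Theorems 1 and 3(c) quantify the cost of a coarse search. The leading constant is asymptotic, and the lower-order terms matter at depths used in practice.

**Repeated Passes and Classification.** Theorem 1 also yields convergence when the w.l.c. holds only at *some* depth, which may change with the gradient. Let $\widehat{\mathcal L}$ be the mean sigmoid cross entropy on the training nodes, and let $\widehat{\mathcal R}$ be the training classification error. Start from $F_0=0$. To obtain $F_{s+1}$, run Algorithm 1 on the target $-4\nabla\widehat{\mathcal L}(F_s)$ and add its output to $F_s$. Each pass draws its rate independently and uniformly from the grid of Theorem 1 with $m=\lceil\frac14\log T\rceil$. All passes use the same $T$ representations.

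**Corollary 2.** *Suppose that $\max_t|g|_t^2\ge\gamma\|g\|^2$ for every gradient $g$ of $\widehat{\mathcal L}$, where $\gamma>0$. Then*
$$\mathbb E\min_{0\le s<S}\widehat{\mathcal R}(F_s)\le\frac{3(\log T+4)^2}{\kappa^2\gamma S}.$$

See Section A.6 for the proof.

## 7 Discussion

**Other Losses.** Lemma 1 uses the inner product of two residuals, so it is tied to the squared loss. Corollary 2 handles the cross entropy by recomputing the gradient once per pass. We do not know whether a polylogarithmic guarantee holds when the cross-entropy gradient is recomputed at every layer, as in [1].

**Scope of the Bounds.** The sharp constant is proved for linear instances. For MLPs and other nonlinear classes, Theorem 1 gives the same order with a smaller constant. The negative results concern the squared loss of one-pass boosting. They do not bound its classification accuracy, and they do not apply to methods that refit earlier layers. We have not studied generalization.

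## 8 Conclusion

We determined how much progress one good layer guarantees in a boosted multi-scale GNN under the squared loss. A prescribed learning rate loses a factor of order $\sqrt T$ against the best single layer, and a random one loses only a factor of order $\log^2T$. For linear classes, the log-uniform rate is optimal including the leading constant. The analogous question for layer-wise cross-entropy boosting remains open.

## Appendix A: Proofs of Theorems and Propositions

For a constant rate $\eta\in(0,1]$, let $G_n=1-\|r_n\|^2\le G$ be the gain of the first $n$ layers. By (1) and the Cauchy–Schwarz inequality,
$$\eta\sum_{t\le n}a_t^2\le G_n,\qquad \|r_n-y\|\le\eta\sum_{t\le n}a_t\le\sqrt{\eta TG_n}.\tag{2}$$

### A.1 Proof of Theorem 1

**Lemma 1.** *Consider two runs on the same instance with rates $0<\eta'\le\eta\le1$, and mark the quantities of the second run with primes. For every $0\le n\le T$,*
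$$\|r_n-r_n'\|^2\le\frac4\kappa\sqrt{\frac\eta{\eta'}}\sqrt{GG'}.$$

*Proof.* The update rule gives
$$\langle r_{t-1},r'_{t-1}\rangle-\langle r_t,r'_t\rangle=\eta a_t\langle u_t,r'_{t-1}\rangle+\eta'a'_t\langle u'_t,r_{t-1}\rangle-\eta\eta'a_ta'_t\langle u_t,u'_t\rangle.$$
Each run could have chosen the weak learner of the other. Hence $\langle u_t,r'_{t-1}\rangle\le|r'_{t-1}|_t\le a'_t/\kappa$, and likewise $\langle u'_t,r_{t-1}\rangle\le a_t/\kappa$. Summing over $t$ and using (2),
$$1-\langle r_n,r'_n\rangle\le\Big(\frac{2\eta}\kappa+\eta\eta'\Big)\sum_{t\le n}a_ta'_t\le\Big(\frac2\kappa\sqrt{\frac\eta{\eta'}}+1\Big)\sqrt{G_nG'_n}.$$
The claim follows from $\|r_n-r'_n\|^2=2(1-\langle r_n,r'_n\rangle)-G_n-G'_n$ and $G_n+G'_n\ge2\sqrt{G_nG'_n}$. ∎

*Proof of Theorem 1.* Let $\sigma=T^{1/(2m)}$, so that $\nu_1=1/\sigma$, $\nu_j/\nu_{j+1}=\sigma^2$, and $\nu_mT=\sigma$. Choose $n$ with $|y|_n^2=\gamma$. Let $r^j$ be the residual after $n-1$ layers at rate $\nu_j$, and let $g_j=\sqrt{G(\nu_j)}$.

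By the choice of weak learner at layer $n$ and by (2),
$$|r^1|_n\le\frac{\sqrt\sigma}\kappa g_1,\qquad\|r^m-y\|\le\sqrt\sigma\,g_m.$$
By Lemma 1,
$$\|r^j-r^{j+1}\|\le2\sqrt{\frac{\sigma g_jg_{j+1}}\kappa}\le\frac{\sqrt\sigma}\kappa(g_j+g_{j+1}).$$
Since $|\cdot|_n$ is a seminorm dominated by $\|\cdot\|$,
$$\sqrt\gamma\le|r^1|_n+\sum_{j<m}\|r^j-r^{j+1}\|+\|r^m-y\|\le\frac{2\sqrt\sigma}\kappa\sum_{j=1}^mg_j.$$
Squaring and using $(\sum_jg_j)^2\le m\sum_jg_j^2$ proves the first claim. For $m=\lceil\frac14\log T\rceil$, we have $\sigma\le e^2<8$ and $4m\le\log T+4$, which gives the second. ∎

### A.2 Proof of Theorem 2

**Step 1: Complex learning rates.** Choose $n$ with $\|\Pi_ny\|=\sin\phi$. In the complexification of $\mathcal H$, define
$$R(z)=\Big(I-\frac{\Pi_n}{z+1/2}\Big)\cdots\Big(I-\frac{\Pi_1}{z+1/2}\Big)y.$$
This is a polynomial in $(z+1/2)^{-1}$ with coefficients in $\mathcal H$. We may therefore use finitely many real orthonormal coordinates $R_i$, and $R(\bar z)=\overline{R(z)}$.

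The $t$-th factor acts as the identity on $\mathcal F_t^\perp$ and as the scalar $\frac{z-1/2}{z+1/2}$ on $\mathcal F_t$. Hence $\|R(z)\|\le1$ for $\operatorname{Re}z\ge0$. On this half-plane, the function
$$U=\operatorname{Re}\Big(1-\sum_iR_i^2\Big)=1-\|\operatorname{Re}R\|^2+\|\operatorname{Im}R\|^2$$
is bounded and harmonic, and $U\ge2\|\operatorname{Im}R\|^2$. For real $x$, put
$$f(x)=R(e^x),\qquad g(x)=U(e^x)=1-\|f(x)\|^2,\qquad B(x)=\|\operatorname{Im}R(ie^x)\|.$$
Then $f(x)$ is the residual after $n$ layers at rate $\eta(x)$, so $g(x)\le G(\eta(x))$. It suffices to prove both bounds for $g$.

**Step 2: Poisson representation.** A bounded harmonic function $W$ on the right half-plane that is continuous up to the imaginary axis satisfies
$$W(a+ib)=\frac1\pi\int_{\mathbb R}\frac{a\,W(i\omega)}{a^2+(b-\omega)^2}\,d\omega.$$
Apply this at $b=0$ to $U$, which is even on the axis. Apply it also to $\operatorname{Im}R$, which is odd on the axis, and differentiate in $b$ at $b=0$, where $\partial_b\operatorname{Im}R=R'(a)$. Substituting $a=e^x$ and $\omega=\pm e^s$ gives
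$$g(x)=\int p(x-s)\,U(ie^s)\,ds,\qquad f'(x)=\frac2\pi\int k(x-s)\operatorname{Im}R(ie^s)\,ds,\tag{3}$$
where $p=\frac1\pi\operatorname{sech}$ and $k=\frac12\operatorname{sech}^2$ are probability densities. By Jensen's inequality and the triangle inequality,
$$p*B\le\sqrt{g/2},\qquad\|f'\|\le\frac2\pi\,k*B.\tag{4}$$

**Step 3: The length of $f$.** The distribution functions $F_k,F_p$ of these densities satisfy $|F_k-F_p|\le\frac\pi2p$. To see this for $x\le0$, write $e^x=\tan\alpha$ with $\alpha\in(0,\pi/4]$. Then $F_k(x)=\sin^2\alpha$ and $F_p(x)=2\alpha/\pi$ both lie between $0$ and $\frac12\sin2\alpha=\frac\pi2p(x)$. The case $x>0$ follows by symmetry.

Write $\Lambda=[x_0,x_1]$ and $g^*=\max_\Lambda g$. By Fubini's theorem,
$$\int_\Lambda k*B=\int B(s)\big(F_k(x_1-s)-F_k(x_0-s)\big)ds\le\int_\Lambda p*B+\frac\pi2\big((p*B)(x_0)+(p*B)(x_1)\big).$$
Together with (4), this yields
$$\int_\Lambda\|f'\|\le\frac{\sqrt2}\pi\int_\Lambda\sqrt g+\sqrt{2g^*}.\tag{5}$$

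**Step 4: The endpoints.** Since $\eta(x_1)\le1/T$, (2) gives $\|f(x_1)-y\|\le\sqrt{g^*}$. Since $\eta(x_0)=1$, we have $f(x_0)\in\mathcal F_n^\perp$. Every nonzero vector in $\mathcal F_n^\perp$ makes an angle of at least $\phi$ with $y$.

Follow the segment from $y$ to $f(x_1)$, and then follow $f$ to $f(x_0)$. All points of this path have norm at least $1-\sqrt{g^*}$. Radial projection onto the unit sphere shows that its length is at least $(1-\sqrt{g^*})\phi$, a bound that is trivial if $g^*=1$. Using (5), $\phi\le\pi/2$, and $\sqrt2+1+\pi/2<4$, we obtain
$$\phi\le\frac{\sqrt2}\pi\int_\Lambda\sqrt g+4\sqrt{g^*}.\tag{6}$$
In particular, $\phi\le\frac{\sqrt{2g^*}}\pi(\ell+2\sqrt2\pi)$. This proves the first bound, as $2\sqrt2\pi<9$.

For the second bound, let $\bar g=\frac1\ell\int_\Lambda g$. Since $|(\log p)'|\le1$ and $U\ge0$, (3) gives $g(x)\ge e^{-|x-x'|}g(x')$. Taking $x'$ to be a maximizer on $\Lambda$, we get $\ell\bar g\ge(1-e^{-\ell})g^*\ge g^*/2$. Also, $\int_\Lambda\sqrt g\le\ell\sqrt{\bar g}$. Hence (6) gives $\phi\le\frac{\sqrt{2\bar g}}\pi(\ell+4\pi\sqrt\ell)$, and $4\pi<13$. ∎

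### A.3 Proofs of Theorem 3 and Corollary 1

Let $n\le T$, and let $d_1,\dots,d_n\ge0$ have sum $\phi$. Put $\theta_t=d_1+\dots+d_t$ and $v_t=(\cos\theta_t,\sin\theta_t)$. The *rotating instance* with increments $d$ has $y=(0,1)$, $\mathcal F_t=\mathbb Rv_t$ for $t\le n$, and $\mathcal F_t=\{0\}$ for $t>n$. Its best edge is $\sin^2\phi=\gamma$.

**Lemma 2.** *Let $\boldsymbol\eta\in[0,2]^T$ and $q_t=|1-\eta_t|$. On a rotating instance,*
$$G(\boldsymbol\eta)\le\sum_{t\le n}(1-q_t^2)\,\bar a_t^2,\qquad\text{where }\ \bar a_t=\sum_{s\le t}d_s\prod_{s\le i<t}q_i.$$

*Proof.* We have $a_1=\sin d_1\le d_1$. For $2\le t\le n$, since $\|r_{t-1}\|\le1$,
$$a_t=|\langle r_{t-1},v_t\rangle|\le|\langle r_{t-1},v_{t-1}\rangle|+\|v_t-v_{t-1}\|=q_{t-1}a_{t-1}+\|v_t-v_{t-1}\|.\tag{7}$$
As $\|v_t-v_{t-1}\|\le d_t$, induction gives $a_t\le\bar a_t$. Now apply (1). ∎

**Proof of (a).** Take $n=T$ and $d_s=\phi/(H_T(T+1-s))$. Let $q=|1-\eta|$. The gain is zero if $q=1$, so assume $q<1$. Reverse the order of the indices in Lemma 2 and extend the sums to infinity. This gives
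$$\frac{H_T^2}{\phi^2}G(\eta)\le(1-q^2)\sum_{j\ge1}\Big(\sum_{i\ge j}\frac{q^{i-j}}i\Big)^2=\sum_{i,i'\ge1}\frac{q^{|i-i'|}-q^{i+i'}}{ii'}.$$
For $k\ge1$, partial fractions give $\sum_{i\ge1}\frac1{i(i+k)}=H_k/k$ and $\sum_{i+i'=k}\frac1{ii'}=2H_{k-1}/k$. The right-hand side therefore equals
$$\frac{\pi^2}6+2\sum_{k\ge1}\frac{q^k}{k^2}\le\frac{\pi^2}2.\qquad∎$$

**Proof of (b).** For each $n\in\{h,\dots,T\}$, take $d_s=\phi/(H_h(n+1-s))$ for $n-h<s\le n$, and $d_s=0$ otherwise. The gains are continuous in $\boldsymbol\eta$, so we may assume that all $q_t>0$. Put $\mu_t=-\sum_{i<t}\log q_i$ for $t\in[T+1]$. By Lemma 2 with $j=n-t$, the sum of the gains is at most $\phi^2\Sigma/H_h^2$, where
$$\Sigma=\sum_{t=1}^T(1-q_t^2)\sum_{j\ge0}\Big(\sum_{s\le t}\frac{e^{-(\mu_t-\mu_s)}}{j+t+1-s}\Big)^2=2\sum_{t=1}^T\int_{\mu_t}^{\mu_{t+1}}\sum_{j\ge0}\Big(\sum_{s\le t}\frac{e^{-(\mu-\mu_s)}}{j+t+1-s}\Big)^2d\mu.$$
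We must show that $\Sigma\le\pi^2T/2$.

Let $E,E'$ be independent exponential variables with mean one. Define
$$J(\mu,E)=\#\{s\in[T]:\mu-E<\mu_s\le\mu\},\qquad\text{so that}\quad\int_{\mathbb R}J(\mu,E)\,d\mu=TE.$$
For $\mu\in[\mu_t,\mu_{t+1})$, the indices counted are the last $J(\mu,E)$ indices up to $t$. An index $s\le t$ is counted with probability $e^{-(\mu-\mu_s)}$. Hence
$$\sum_{s\le t}\frac{e^{-(\mu-\mu_s)}}{j+t+1-s}=\mathbb E\sum_{i=1}^{J(\mu,E)}\frac1{i+j}\le\int_j^{j+1}\mathbb E\log\Big(1+\frac{J(\mu,E)}b\Big)db.$$
The inequality holds because $\frac1{i+j}\le\int_j^{j+1}\int_{i-1}^i\frac{dx\,db}{x+b}$ by convexity. Now square, apply Cauchy–Schwarz on $[j,j+1]$, and sum over $j$. We obtain
$$\Sigma\le2\,\mathbb E\int_{\mathbb R}\Phi\big(J(\mu,E),J(\mu,E')\big)\,d\mu,\qquad\Phi(u,v)=\int_0^\infty\log\Big(1+\frac ub\Big)\log\Big(1+\frac vb\Big)db.$$

The function $\Phi$ is continuous on $[0,\infty)^2$, smooth in the interior, and homogeneous of degree one. Its mixed derivative $\Phi_{uv}=\int_0^\infty\frac{db}{(u+b)(v+b)}$ is positive. Differentiating Euler's identity $u\Phi_u+v\Phi_v=\Phi$ shows that its Hessian is
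$$-\Phi_{uv}\begin{pmatrix}v/u&-1\\-1&u/v\end{pmatrix}\preceq0.$$
Thus $\Phi$ is concave, and by homogeneity its tangent planes pass through the origin:
$$\Phi(u,v)\le u\,\Phi_u(E,E')+v\,\Phi_v(E,E')\qquad(u,v\ge0).$$
Insert $u=J(\mu,E)$ and $v=J(\mu,E')$, integrate over $\mu$, and use Euler's identity again. The result is $\Sigma\le2T\,\mathbb E\,\Phi(E,E')$.

Finally, integration by parts gives $\mathbb E\log(1+E/b)=\int_0^\infty\frac{e^{-bx}}{1+x}dx$. Therefore
$$\mathbb E\,\Phi(E,E')=\int_0^\infty\!\!\int_0^\infty\frac{dx\,dx'}{(1+x)(1+x')(x+x')}=\int_0^\infty\frac{\log x}{x^2-1}\,dx=\frac{\pi^2}4.\qquad∎$$

**Proof of (c).** Take $n=T$. For a constant rate $\eta\in(0,1]$, the bound in Lemma 2 is the square of a seminorm $\|d\|_\eta$ on $\mathbb R^T$.

For $x\in[0,\log T]$, let $h=\lceil e^x\rceil\le2e^x$. Let $d^x$ have its last $h$ entries equal to $1/h$ and its other entries zero. For this vector, $\bar a_t\le\min\{1,1/(\eta h)\}$ on the last $h$ layers, and $\bar a_t=0$ before them. Hence $\|d^x\|_\eta^2\le2\min\{\eta h,1/(\eta h)\}$. With $s_j=\min\{\log(1/\nu_j),\log T\}$, it follows that
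$$\|d^x\|_{\nu_j}\le2e^{-|x-s_j|/2}.\tag{8}$$

Order the rates so that $s_1\le\dots\le s_m$. Put $x_0=0$, $x_m=\log T$, and $x_i=(s_i+s_{i+1})/2$ for $0<i<m$. Let $\delta_i=\min_j|x_i-s_j|$, $w_i=e^{\delta_i/2}-1$, and $W=\sum_{i=0}^mw_i$. We have $\delta_0+\delta_m+2\sum_{0<i<m}\delta_i=\log T$. Jensen's inequality therefore gives
$$W\ge\frac{w_0+w_m}2+\sum_{0<i<m}w_i\ge m\big(T^{1/(4m)}-1\big).$$

Fix $j$, and let $I_i$ be the open interval of length $\delta_i$ that starts at $x_i$ and points toward $s_j$. These intervals lie in different gaps of $\{s_1,\dots,s_m\}$, so they are disjoint. Thus
$$\sum_iw_ie^{-|x_i-s_j|/2}=\frac12\sum_i\int_{I_i}e^{-|x-s_j|/2}dx\le2.$$
Take $d=\frac\phi W\sum_iw_id^{x_i}$, whose entries sum to $\phi$. By (8) and the triangle inequality, $G(\nu_j)\le16\phi^2/W^2$ for every $j$. The claim follows from $\phi^2\le\pi^2\gamma/4$. ∎

**Proof of Corollary 1.** Quantity 1 is at most each of the other three. For quantity 4, this uses that the gain on a mixture is an average of gains. Theorem 2 gives the lower bound on quantity 1. Theorem 3(a) gives the upper bound on quantity 2. Theorem 3(b) with $h=\lceil T/\log T\rceil$ gives the upper bound on quantity 3. The uniform mixture of the same instances gives it for quantity 4. ∎

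### A.4 Proof of Proposition 1

Identify $\mathcal H$ isometrically with $\mathbb R^K$, equipped with the mean inner product, so that $y$ becomes a vector of signs. Write $\mathcal F_t$ as the column space of a matrix $Q_t\in[-1,1]^{K\times C}$.

For an integer $\Delta\ge2$, form a graph with levels $L_1,\dots,L_T$ as follows. For $j\ge2$, let $|L_j|=\Delta^{T+j}$. For $2\le j<T$, join every node of $L_j$ to every node of $L_{j+1}$. Attach $\Delta^T$ leaves to each node of $L_2$, and let $L_1$ be the set of these leaves. There are $\Delta^{2T+2}$ leaves and at most $2\Delta^{2T}$ other nodes.

Let $\Xi_{tj}$ be the probability that the simple random walk started at a leaf is in $L_j$ after $t-1$ steps. It does not depend on the leaf. From each level before the last, the walk advances with probability $1-O(\Delta^{-2})$. Hence the $T\times T$ matrix $\Xi$ tends to $I$ as $\Delta\to\infty$.

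Take $K$ copies of this graph, and connect them by edges between their last levels. These edges do not affect walks of at most $T-1$ steps from a leaf. Give every node in level $j$ of copy $k$ the $k$-th row of $\sum_t(\Xi^{-1})_{jt}Q_t$ as its feature vector. For large $\Delta$, these vectors lie in $[-2,2]^C$. At each leaf of copy $k$, the row of $P^{t-1}X$ is then the $k$-th row of $Q_t$.

Label copy $k$ by $y_k$, and train on the leaves, which form at least a $1-\varepsilon$ fraction of the nodes for large $\Delta$. The functions on the leaves that are constant on each copy form an isometric image of $\mathbb R^K$. This isometry carries $y$ and the spaces $\mathcal F_t$ to the labels and hypothesis spaces of the GNN. ∎

### A.5 Proof of Theorem 4

**Step 1: Consecutive layers are close.** The graph is regular, so $P$ is a positive semidefinite contraction on the square-summable functions on its nodes. Let $\mu$ be its spectral measure at $o$, and let $m_j=(P^j)_{oo}=\int\lambda^jd\mu>0$. Then
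$$\rho(s,t):=\mathbb E\,Z_sZ_t=\frac{m_{s+t-2}}{\sqrt{m_{2s-2}\,m_{2t-2}}}\in(0,1].$$
By Cauchy–Schwarz, the ratios $\tau_j=m_{j+1}/m_j$ are nondecreasing. They lie in $[1/2,1]$. Since $\rho(t,t+1)^2=\tau_{2t-2}/\tau_{2t-1}$,
$$\sum_{t\ge1}\big(1-\rho(t,t+1)^2\big)\le2\sum_{t\ge1}(\tau_{2t-1}-\tau_{2t-2})\le1.\tag{9}$$

**Step 2: Distant layers decorrelate.** By transitivity, all nodes have the same spectral measure, so $\lambda_*:=\max\operatorname{supp}\mu$ equals $\|P\|$. We claim that $\mu$ has no atom at $\lambda_*$.

Otherwise, $\lambda_*$ has a square-summable eigenvector. The absolute value of any such eigenvector also maximizes the Rayleigh quotient. It is therefore an eigenvector, and by connectivity it is strictly positive. No eigenvector for $\lambda_*$ can then vanish at a node, so the eigenspace is one-dimensional. Its positive unit vector is invariant under automorphisms and hence constant. This is impossible on an infinite graph.

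For $0<\lambda'<\lambda_*$, splitting the integral at $\lambda'$ and applying Cauchy–Schwarz gives
$$\sqrt{m_{2t-2}}\,\rho(t,n)\le\frac{(\lambda')^{n-1}}{\sqrt{m_{2n-2}}}+\sqrt{\mu((\lambda',\lambda_*])}.$$
The first term tends to zero as $n\to\infty$, because $m_j^{1/j}\to\lambda_*$. Letting $\lambda'\uparrow\lambda_*$ shows that $\rho(t,n)\to0$ for each fixed $t$.

**Step 3: Hermite decomposition.** Expand $\varphi=\sum_{k\ge1}c_k\psi_k$ in orthonormal Hermite polynomials. Mehler's formula [18] states that
$$\mathbb E[\psi_k(Z_s)\mid Z_t]=\rho(s,t)^k\psi_k(Z_t).$$
Since $\Pi_t=\mathbb E[\,\cdot\mid Z_t]$, the run splits into mutually orthogonal runs, one for each degree. Thus $G=\sum_kc_k^2G^{(k)}$. Here $G^{(k)}\in[0,1]$ is the gain for the lines spanned by $v_t=\psi_k(Z_t)$ and the label $v_n$. By dominated convergence, it suffices to show that $\sup_TG^{(k)}\to0$ for each fixed $k$.

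Put $d_t=\|v_t-v_{t-1}\|$ for $t\ge2$. Then
$$d_t^2=2\big(1-\rho(t-1,t)^k\big)\le2k\big(1-\rho(t-1,t)^2\big),$$
which is summable by (9). Inequality (7) holds for any unit vectors, so $a_t\le(1-\eta)a_{t-1}+d_t$. For any $s\ge1$, the triangle inequality for the Euclidean norm gives
$$\eta\Big(\sum_{s<t\le T}a_t^2\Big)^{1/2}\le a_s+\Big(\sum_{t>s}d_t^2\Big)^{1/2}.$$
Moreover, $a_t\le\rho(t,n)^k+\sum_{i<t}a_i$. By Step 2 and induction, $a_1,\dots,a_s\to0$ as $n\to\infty$. Hence (1) gives
$$\limsup_{n\to\infty}\ \sup_{T\ge n}G^{(k)}\le\eta^{-2}\sum_{t>s}d_t^2.$$
Letting $s\to\infty$ completes the proof. ∎

### A.6 Proof of Corollary 2

Let $g_s=\nabla\widehat{\mathcal L}(F_s)$ be the gradient with respect to the inner product of $\mathcal H$. Its entries are the differences between the predicted probabilities and the $\{0,1\}$ labels. A misclassified node has an entry of absolute value at least $1/2$, so $\widehat{\mathcal R}(F_s)\le4\|g_s\|^2$.

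The second derivative of the sigmoid cross entropy is at most $1/4$. Hence, for every $f\in\mathcal H$,
$$\widehat{\mathcal L}(F_s+f)\le\widehat{\mathcal L}(F_s)+\langle g_s,f\rangle+\tfrac18\|f\|^2=\widehat{\mathcal L}(F_s)-\tfrac18\big(\|4g_s\|^2-\|{-4g_s}-f\|^2\big).$$
Algorithm 1 is homogeneous in its target, so Theorem 1 applies to $-4g_s$ after normalization. Given $F_s$, the expected decrease of $\widehat{\mathcal L}$ is therefore at least $\kappa^2\gamma\|g_s\|^2/(\log T+4)^2$. The total decrease is at most $\widehat{\mathcal L}(0)=\log2$. Summing over $s<S$ and using $4\log2<3$ proves the claim. ∎
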